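\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}

\title{Minimax Rates and Normal Inference in Staggered Panels with Unknown
Sign-Stable Interference and Smooth Selection into Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
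When a policy spills over to comparison units in an unknown way, its effect on
a single adopter can be bounded by specifying a gross spillover budget. I
determine what can be learned when \(N\) units adopt over \(T\) periods. The
target is the average effect of a unit's own adoption at a fixed horizon.
Adoption dates are independent and unanticipated. Their probabilities are
unknown and may depend on potential outcomes, but they vary smoothly over time
apart from a common factor. No-policy outcomes have bounded changes relative to
an unrestricted common trend. Every unit may affect every other unit,
nonlinearly and with delay. Each pairwise effect has a stable but unknown sign,
one-period changes in spillovers are bounded, and their expected gross total is
at most \(\rho N\). For twice differentiable adoption probabilities,
\(N^{1/5}\le T=o(N/\log N)\), and \(1\le\rho\le2T\), the minimax error is of
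order
\[
\frac1{\sqrt N}+\frac{\sqrt\kappa+\kappa}{T},
\qquad \kappa=\rho\sqrt{\frac{T\log(6T/\rho)}{N}} .
\]
A comparison with slightly later adopters attains this rate without using
\(\rho\) or any network data. For bounded \(\rho\), the threshold for
root-\(N\) estimation is \(T\asymp(N\log N)^{1/3}\). Well above it, and given a
nondegenerate variance, normal confidence intervals are uniformly
asymptotically exact. Well below it, root-\(N\) estimation is impossible even
in a nonadaptive experiment with cohorts of comparable size.
\end{quote}

\section{Introduction}

Panel evaluations compare units that adopt a policy with units that have not
adopted it, and the second group often responds as well. Employment
verification mandates are an example. A mandate in one state can redirect
migrants to any other state, along routes that the researcher does not observe.
Wei (2026) studies Arizona's mandate without modeling those routes. In that
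framework, comparisons restrict the treatment effect only relative to
spillovers, because a common shift of all effects is invisible. Two
prespecified constants then govern the conclusion. One is an envelope on the
failure of parallel trends, and the other is a budget on total absolute
spillovers.

Many policies are adopted by many units at different dates. This seems to make
the problem harder. After the first adoption no period is clean, and the
adopters themselves receive spillovers. It also makes a further assumption
meaningful: units may choose roughly when to adopt without controlling the
exact period. I ask whether that assumption can replace both prespecified
constants, and how much precision unknown interference then costs.

The paper gives a minimax rate and a normal approximation for the average
effect of own adoption at a fixed horizon. Both hold in the following model.
Adoption is unanticipated and independent across units. Relative adoption
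probabilities are smooth in time, but they are unknown and can be related to
potential outcomes. No-policy outcomes need not follow parallel trends,
although their relative one-period changes are bounded. One-period changes in
spillovers are also bounded, and their expected gross total is at most
\(\rho N\). Finally, spillovers are \emph{sign stable}: whether one unit's
adoption raises or lowers another's outcome does not depend on what the
remaining units do. The signs are unknown and may differ across pairs. The
network may be complete, and one adoption may move every outcome by a
nonvanishing amount.

The estimator compares each cohort with the next few cohorts to adopt.
Theorem~\ref{thm:upper} bounds its error by a smoothing bias plus a multiple of
\[
r=N^{-1/2}+\sqrt\kappa/T+\kappa/T,
\qquad \kappa=\rho\sqrt{T\log(6T/\rho)/N}.
\]
With two derivatives the bias is dominated when \(T\ge N^{1/5}\).
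Theorem~\ref{thm:lower} shows that no estimator improves on any of the three
terms. The first is ordinary sampling error. The second comes from spillovers
among simultaneous adopters, which no comparison unit reveals. The third is
what remains of the common shift. The first two terms are unavoidable under
every fixed distribution of adoption dates with cohorts of comparable size.
When the budget is bounded and \(T\ge N^{1/5}\), self-selected timing
therefore supports the same rate as the best such experiment.

Theorem~\ref{thm:clt} shows that interference has no first-order effect when
the bias and the last two terms are \(o(N^{-1/2})\). If the variance is
nondegenerate, a standard error computed from placebo contrasts then gives
asymptotically exact coverage. For a bounded budget the condition is
\(T\gg(N\log N)^{1/3}\), and this threshold is sharp. The researcher need not
know the budget.

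All results concern panels with many periods and cohorts much larger than
\(\log N\). They do not cover a single adopter, and they do not identify the
level of spillovers. They also exclude contagion in the adoption decisions
themselves.

Section~\ref{sec:setup} describes the setting.
Section~\ref{sec:id} states the restrictions and derives the minimax rate.
Section~\ref{sec:inf} constructs confidence intervals. The appendix contains
the proofs.

\subsection{Related Literature}

The closest work on panels is Wei (2026), from which I take the gross budget
and the common-shift argument. That paper holds treatment timing fixed and
obtains a sharp identified set. Mealli and Viviens (2026) show that the
two-group difference-in-differences estimand is a contrast of two causal
effects under unknown interference. Butts (2021), Xu (2023), and Tagawa (2026)
separate such effects using spatial or network information. I use no such
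information and treat timing as random.

In randomized experiments, S\"avje, Aronow, and Hudgens (2021) establish
consistency under unknown interference when a vanishing fraction of pairs of
units is affected by a common treatment. They also show that conventional
confidence statements can fail. Karwa, Airoldi, and Rubin (2026) give related
variance bounds. Li and Wager (2022) prove a central limit theorem under a
random graph model, and Park and Wager (2026) estimate variances using known
exposure sets. Choi (2017) obtains one-sided bounds when all effects have one
known sign. Owusu and Avila M\'arquez (2026) show that independent assignments
give standard observational estimands a direct-effect interpretation. The
present results allow complete interference with mixed signs and unknown
assignment probabilities. They do not contradict the necessity result of
S\"avje, Aronow, and Hudgens, whose target averages over assignments. My target
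holds the other units' realized assignments fixed, as in Halloran and
Struchiner (1995).

Athey and Imbens (2022) and Roth and Sant'Anna (2023) study random adoption
dates without interference. Using later adopters as controls is established
practice (Fadlon and Nielsen, 2021). The smoothness condition adapts the idea
of imprecise control in Lee (2008) and is related to identification from the
timing of events (Abbring and van den Berg, 2003). My contribution concerns how
such a comparison behaves under unknown interference and whether it can be
improved.

The proofs borrow three ideas. The second-moment expansion is the divergence
identity for independent variables (Decreusefond and Halconruy, 2019). The
bound on pairwise effects adapts the Margulis--Russo formula and the level-one
inequality (Talagrand, 1996; O'Donnell, 2014). The least favorable spillovers
are modeled on the random monotone formulas of Talagrand (1996) and Mossel and
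O'Donnell (2003). I prove the versions that I need.

\section{Setup and Notation}\label{sec:setup}

Units \(i=1,\ldots,N\) are observed in periods \(0,\ldots,\bar T\). An
assignment \(\ba=(a_1,\ldots,a_N)\) lists adoption dates in
\(\{1,\ldots,\bar T,\infty\}\), where \(\infty\) means no adoption within the
panel. Potential outcomes \(Y_{it}(\ba)\) are nonrandom. I maintain no
anticipation throughout: \(Y_{it}(\ba)\) is unchanged when any date later than
\(t\) is replaced by \(\infty\). The researcher observes a random assignment
\(\bA\) and the outcomes \(Y_{it}=Y_{it}(\bA)\).

The no-policy outcome and the spillover to a unit that does not adopt are
\[
u_{it}:=Y_{it}(\infty,\ldots,\infty),
\qquad
s_{it}(\ba_{-i}):=Y_{it}(\infty,\ba_{-i})-u_{it}.
\]
Fix a horizon \(h\ge0\). The effect of unit \(i\)'s own adoption is
\[
\tau_i:=Y_{i,A_i+h}(\bA)-Y_{i,A_i+h}(\infty,\bA_{-i}).
\]
With one adopter, this is the treatment effect in Wei (2026). Let
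\(S_a:=\{i:A_i=a\}\) be cohort \(a\) and let \(M_a:=|S_a|\). Write
\(\langle y\rangle_a\) for the average of \(y_i\) over \(S_a\), with value zero
if the cohort is empty. The target averages over the first \(T\) cohorts:
\begin{equation}\label{eq:target}
\theta:=\frac1T\sum_{t=1}^T\langle\tau\rangle_t .
\end{equation}
Like a sample average effect on the treated, it depends on the realized
assignment. Outcomes after a unit's own adoption are unrestricted.

The estimator uses \(H\ge1\) later cohorts, and I assume
\(T+h+H\le\bar T\le2T\). Put \(m:=N/T\). Every result refers to a sequence of
panels with
\begin{equation}\label{eq:regime}
T\to\infty,\qquad m/\log N\to\infty .
\end{equation}

\noindent\textbf{Notation.} Write \(\Delta y_t=y_t-y_{t-1}\) and
\(Y^\Delta_{it}=Y_{i,t+h}-Y_{i,t-1}\). Positive constants \(c\) and \(C\) may
change between lines. They depend only on \(h\) and the fixed constants
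\(q,\Gamma,K,\Lambda\) introduced below. The relation \(x\asymp y\) means
\(cy\le x\le Cy\).

\section{Identification}\label{sec:id}

The mechanism and its limitation both appear in a comparison of adjacent
cohorts at horizon zero. Define
\begin{equation}\label{eq:G}
G_{it}:=s_{i,t+h}(\bA_{-i})-s_{i,t-1}(\bA_{-i}).
\end{equation}
For \(h=0\) and nonempty cohorts,
\[
\langle Y^\Delta_{\cdot t}\rangle_t-\langle Y^\Delta_{\cdot t}\rangle_{t+1}
=\langle\tau\rangle_t
+\underbrace{\langle\Delta u_{\cdot t}\rangle_t
-\langle\Delta u_{\cdot t}\rangle_{t+1}}_{\text{no-policy gap}}
+\underbrace{\langle G_{\cdot t}\rangle_t
-\langle G_{\cdot t}\rangle_{t+1}}_{\text{spillover gap}} .
\]
A sole adopter receives no spillover, so the spillover to its donors enters the
comparison in full. With many adopters, each adopter's counterfactual contains
spillovers from the others. These may offset the spillovers to donors.

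They need not offset them, even in large cohorts. Suppose that an untreated
outcome rises by one when at least \(k\) other units adopt in period \(t\). If
exactly \(k\) units adopt, every donor receives the spillover and no adopter's
counterfactual contains it. The spillover gap is then \(-1\). The analysis must
control how often the adoption process can come near such a tipping point.

\subsection{Comparison Validity from Adoption Timing}

\begin{assumption}[Smooth selection into timing]\label{ass:timing}
The dates \(A_1,\ldots,A_N\) are independent. For a fixed integer \(q\ge1\) and
a fixed \(\Gamma\ge2\),
\[
p_{ia}:=\PP(A_i=a)=\frac{\lambda_a f_i(a/T)}{T}\quad(1\le a\le\bar T),
\qquad p_{i\infty}:=\PP(A_i=\infty)\ge\frac1\Gamma .
\]
The numbers \(\lambda_a\) and the functions \(f_i\) on \([0,2]\) take values in
\([1/\Gamma,\Gamma]\). The first \(q\) derivatives of each \(f_i\) are bounded
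in absolute value by \(\Gamma\).
\end{assumption}

Neither \(\lambda_a\) nor \(f_i\) is known. Units with rising outcomes, large
effects, or heavy exposure may tend to adopt early. The common factor
\(\lambda_a\) may vary erratically. The assumption excludes a unit that targets
one particular period, for example in response to a transitory shock.

Choose donor weights \(w_{h+1},\ldots,w_{h+H}\) such that
\begin{equation}\label{eq:weights}
\sum_jw_j=1,\qquad \sum_jw_j\,j^n=0\quad(1\le n<q),\qquad \sum_j|w_j|\le K
\end{equation}
for a fixed \(K\). Lagrange extrapolation to zero provides such weights with
\(H=q\). For \(q=2\), it gives \(w_{h+1}=h+2\) and \(w_{h+2}=-(h+1)\). Set
\(\gamma_0=1\), set \(\gamma_j=-w_j\) for \(h<j\le h+H\), and set
\(\gamma_j=0\) for every other integer \(j\). The estimator is
\begin{equation}\label{eq:estimator}
\hat\theta:=\frac1T\sum_{t=1}^T\sum_{a=1}^{\bar T}
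\gamma_{a-t}\langle Y^\Delta_{\cdot t}\rangle_a .
\end{equation}
It extrapolates a cohort's counterfactual change from cohorts that adopt just
after the measurement window closes.

\subsection{Restrictions on Outcomes and Spillovers}

\begin{assumption}[Bounded changes]\label{ass:bounded}
There are unrestricted real numbers \(\alpha_t\) such that
\(|\Delta u_{it}-\alpha_t|\le1\) and \(|\Delta s_{it}(\ba_{-i})|\le1\) for all
\(i\), \(t\), and \(\ba\).
\end{assumption}

The bound of one fixes the unit of measurement. The procedures do not use it.

\begin{assumption}[Gross spillover budget]\label{ass:budget}
For some \(\rho\in[1,2T]\), which may vary with \(N\),
\[
\E\sum_{t=1}^{\bar T}\ \sum_{i:A_i>t}|\Delta s_{it}(\bA_{-i})|\le\rho N .
\]
\end{assumption}

The budget concerns only what untreated units receive along the realized
rollout. It places no separate limit on any one adoption. If each spillover
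path is monotone in time and bounded in absolute value by \(B\ge1\), the budget
holds with \(\rho=B\). At \(\rho=2T\) it follows from
Assumption~\ref{ass:bounded} and imposes nothing.

\begin{assumption}[Sign stability]\label{ass:sign}
For all \(i\ne j\) and \(a\le t\), the difference
\[
s_{it}(a_j=a,\ba_{-ij})-s_{it}(a_j=\infty,\ba_{-ij})
\]
is either nonnegative for every \(\ba_{-ij}\) or nonpositive for every
\(\ba_{-ij}\).
\end{assumption}

The sign may depend on the sender, the receiver, the adoption date, and the
outcome date. Sign stability holds in every model in which untreated outcomes
are monotone in others' adoption. It also holds whenever
\(s_{it}=\Phi_{it}(\sum_{j\ne i}b_{ijt}(a_j))\) with monotone \(\Phi_{it}\) and
arbitrary \(b_{ijt}\). This form includes linear dynamic equilibria and
threshold responses with links of both signs.

\subsection{From Relative Effects to the Treatment Effect}

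Let \(\mathcal N\) be the event that all \(\bar T\) cohorts are nonempty, and
let \(m_a:=\sum_ip_{ia}\). Center the no-policy changes by setting
\[
x_{it}:=(u_{i,t+h}-u_{i,t-1})
-\frac1{m_t}\sum_jp_{jt}(u_{j,t+h}-u_{j,t-1}).
\]
The coefficients \(\gamma_j\) sum to zero. Hence, on \(\mathcal N\),
\begin{equation}\label{eq:accounting}
\hat\theta-\theta
=\underbrace{\frac1T\sum_{t\le T}\sum_a\gamma_{a-t}
\langle x_{\cdot t}\rangle_a}_{=:Z^u}
+\underbrace{\frac1T\sum_{t\le T}\sum_a\gamma_{a-t}
\langle G_{\cdot t}\rangle_a}_{=:Z^s}.
\end{equation}
The term \(Z^u\) is the error that the estimator would make without
interference. Define
\begin{equation}\label{eq:rate}
\ell:=\log\frac{6T}{\rho},\qquad
\kappa:=\rho\sqrt{\frac{\ell}{m}},\qquad
r:=\frac1{\sqrt N}+\frac{\sqrt\kappa+\kappa}{T}.
\end{equation}

\begin{proposition}[Size of the spillover gap]\label{prop:gap}
Suppose Assumptions~\ref{ass:timing}--\ref{ass:sign} and
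\eqref{eq:weights} hold. Then, for all large \(N\),
\[
\E|Z^s|\le C\left\{\frac{\sqrt\kappa+\kappa}{T}
+\Big(\frac HT\Big)^q\right\}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:spill}.
\end{proof}

The tipping example suggests the form of \(\kappa\). The budget allows about
\(\rho\) periods in which a threshold is crossed. A threshold crossed that
rarely lies about \(\sqrt{m\ell}\) above the mean cohort size. Given a
crossing, the cohort lands exactly on the threshold with probability of order
\(\sqrt{\ell/m}\). Thus \(\kappa\) is the expected number of exact tipping
events. The proposition shows that the same quantity controls every sign-stable
pattern of interference.

\begin{theorem}[Attainable rate]\label{thm:upper}
Suppose Assumptions~\ref{ass:timing}--\ref{ass:sign} and
\eqref{eq:weights} hold. Then
\(\PP(\mathcal N^c)\le2Te^{-m/\Gamma^2}\to0\) and, for all large \(N\),
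\[
\E\big[\,|\hat\theta-\theta|\,\one_{\mathcal N}\big]\le C\{r+(H/T)^q\}.
\]
If \(H\) is fixed and \(T\ge N^{1/(4q-3)}\), the right side is at most a
constant times \(r\).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nopolicy}.
\end{proof}

Under \eqref{eq:regime}, \(r\to0\) for every admissible budget. With fixed
\(H\), the estimator is therefore uniformly consistent even when the budget is
vacuous.

\subsection{Sharpness}

Call a sequence of distributions for \(\bA\) \emph{balanced} if, for a fixed
\(\Lambda\ge1\),
\[
\PP(m/\Lambda\le M_t\le\Lambda m\ \text{ for all }t\le T)\to1 .
\]
The dates may be dependent in any way. Stratified rollouts, matched rollouts,
and rollouts with random cohort sizes can all be balanced. The \emph{uniform
lottery} has independent dates with \(p_{ia}=1/(4T)\). It is balanced and
satisfies Assumption~\ref{ass:timing}.

\begin{theorem}[Lower bound]\label{thm:lower}
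Fix a balanced sequence of distributions, known to the researcher. There is
\(c>0\) such that the following hold for all large \(N\).
\begin{enumerate}
\item[(i)] For every estimator \(\tilde\theta\), there are potential outcomes
satisfying Assumptions~\ref{ass:bounded}--\ref{ass:sign} for which
\[
\PP\left\{|\tilde\theta-\theta|\ge
c\Big(\frac1{\sqrt N}+\frac{\sqrt\kappa}{T}\Big)\right\}\ge\frac14 .
\]
\item[(ii)] Under the uniform lottery, the same conclusion holds with threshold
\(cr\).
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} show that \(r\) is the minimax
rate in probability under Assumptions~\ref{ass:timing}--\ref{ass:sign} whenever
\(T\ge N^{1/(4q-3)}\). One estimator attains it for all budgets. The two
extreme cases are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Budget & Order of \(r\)\\
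\midrule
Bounded \(\rho\) & \(N^{-1/2}+(\log T)^{1/4}N^{-1/4}T^{-3/4}\)\\
No budget, \(\rho=2T\) & \((NT)^{-1/4}+(T/N)^{1/2}\)\\
\bottomrule
\end{tabular}
\end{center}

Without a budget, the rate is never better than \(N^{-1/3}\), which is reached
at \(T\asymp N^{1/3}\). Further staggering is harmful. Each adopter is then a
larger share of its cohort, and its contribution to a common spillover cannot
be distinguished from a time effect. Thus some budget is necessary for
root-\(N\) estimation, although its value is not needed.

Sign stability is also needed for these rates.
Remark~\ref{rem:parity} shows that without it the error can be of order \(1/T\)
even when \(\rho=1\).

\section{Inference}\label{sec:inf}

\subsection{A Standard Error from Placebo Contrasts}

Collect the no-policy changes that unit \(i\) contributes when it belongs to
cohort \(a\) by writing \(z_{ia}:=\sum_{t\le T}\gamma_{a-t}x_{it}\). Define
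\begin{equation}\label{eq:V}
\bar z_a:=\sum_i\frac{p_{ia}}{m_a}z_{ia},\qquad
v_a:=\sum_i\frac{p_{ia}}{m_a}(z_{ia}-\bar z_a)^2,\qquad
V:=\frac1{T^2}\sum_{a=1}^{\bar T}\frac{v_a}{m_a}.
\end{equation}
The variance \(V\) involves no spillovers or treatment effects. The contrast
\(z_{ia}\) is missing for members of cohort \(a\le T\), but a placebo version is
observed for cohort \(a+h+1\).

\begin{procedure}[Confidence interval]\label{proc:ci}
Fix \(\alpha\in(0,1)\). If a cohort is empty, report the real line. Otherwise
proceed as follows.
\begin{enumerate}
\item Compute \(\hat\theta\) from \eqref{eq:estimator}.
\item For each \(a\le T\), compute
\(\hat z_{ia}:=\sum_{t\le T}\gamma_{a-t}Y^\Delta_{it}\) for
\(i\in S_{a+h+1}\). Let
\(\hat v_a:=\langle\hat z_{\cdot a}^2\rangle_{a+h+1}
-\langle\hat z_{\cdot a}\rangle_{a+h+1}^2\).
\item Set \(\hat V:=T^{-2}\sum_{a\le T}\hat v_a/M_a\). Report
\(\mathcal I:=[\hat\theta\pm c_\alpha\hat V^{1/2}]\), where \(c_\alpha\) is the
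\(1-\alpha/2\) standard normal quantile.
\end{enumerate}
\end{procedure}

\subsection{Uniform Validity}

\begin{theorem}[Uniform coverage]\label{thm:clt}
Let the weights satisfy \eqref{eq:weights}, and suppose
\begin{equation}\label{eq:negligible}
\frac{\sqrt\kappa+\kappa}{T}+\Big(\frac HT\Big)^q=o(N^{-1/2}).
\end{equation}
Fix \(v_0>0\). Uniformly over adoption distributions and potential outcomes
that satisfy Assumptions~\ref{ass:timing}--\ref{ass:sign} and \(NV\ge v_0\),
\[
\frac{\hat\theta-\theta}{\sqrt V}\Rightarrow\mathrm N(0,1),\qquad
\frac{\hat V}{V}\to_p1,\qquad
\PP(\theta\in\mathcal I)\to1-\alpha .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

The limiting distribution is the one that would apply without interference.

\begin{corollary}[Threshold for root-\(N\) inference]\label{cor:threshold}
Let \(\rho\) and \(H\) be fixed, and let \(q\ge2\).
\begin{enumerate}
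\item[(i)] If \(T/(N\log N)^{1/3}\to\infty\), then \eqref{eq:negligible} holds
and Theorem~\ref{thm:clt} applies.
\item[(ii)] If \(T/(N\log N)^{1/3}\to0\), then under every balanced sequence of
distributions no estimator is root-\(N\) consistent uniformly over
Assumptions~\ref{ass:bounded}--\ref{ass:sign}.
\end{enumerate}
\end{corollary}

\begin{proof}
We have \(\sqrt{N\kappa}/T=(\rho^2N\ell/T^3)^{1/4}\) and
\(\sqrt N\kappa/T=\rho\sqrt{\ell/T}\to0\). In case (i), the first expression
and \(\sqrt N/T^2\) both tend to zero. In case (ii), the first expression
diverges. Indeed, \(\ell\) is of order \(\log N\) when \(T\ge N^{1/4}\), and
\(N/T^3\ge N^{1/4}\) otherwise. Theorem~\ref{thm:lower}(i) then applies.
\end{proof}

\section{Conclusion}

With many adopters, smooth and independent timing can replace a prespecified
bound on the failure of parallel trends. If spillovers are sign stable and
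relative changes are bounded, the average effect of own adoption is then
estimable without an exposure mapping or an unaffected donor. The gross budget
determines the attainable rate, but it does not enter the estimator or the
interval. For a bounded budget and twice differentiable timing probabilities,
interference has no first-order cost once the number of adoption periods is
large relative to \((N\log N)^{1/3}\). No balanced, nonadaptive experiment
lowers that threshold.

\appendix
\section{Technical Proofs}

Throughout, \(N\) is large. Unless another range is shown, \(t\) and \(t'\) run
over \(1,\ldots,T\) and \(a\) runs over \(1,\ldots,\bar T\). Write
\(D_{ia}:=\one\{A_i=a\}\). By \eqref{eq:regime}, \(1\le\ell=o(m)\), and
\(e^{-cm}\) is eventually smaller than any fixed negative power of \(N\).

\subsection{Preliminary Bounds}\label{app:prelim}

Sections~\ref{app:prelim}--\ref{app:clt} maintain
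Assumptions~\ref{ass:timing}--\ref{ass:sign} and \eqref{eq:weights}. Then
\(p_{ia}\asymp1/T\), \(m_a\asymp m\), and
\(|x_{it}|,|z_{ia}|,|G_{it}|\le C\). Chernoff's bound gives
\(\PP(M_a<m_a/2)\le e^{-cm}\), also when one unit is omitted from the count.

Let \(\varphi_i:=f_i/(N^{-1}\sum_jf_j)\). This function and its first \(q\)
derivatives are bounded by \(C\), and \(p_{ia}/m_a=\varphi_i(a/T)/N\). The
coefficients \(\gamma_j\) annihilate polynomials of degree less than \(q\).
Taylor's theorem therefore gives
\begin{equation}\label{eq:beta}
\beta_{it}:=\sum_a\gamma_{a-t}\frac{p_{ia}}{m_a},
\qquad |\beta_{it}|\le\frac CN\Big(\frac HT\Big)^q .
\end{equation}

The variable \(s_{it}(\bA_{-i})\) is independent of \(A_i\), and
\(\PP(A_i>t)\ge1/\Gamma\). Each one-period change enters at most \(h+1\) of the
variables \(G_{it}\). Assumption~\ref{ass:budget} thus implies
\begin{equation}\label{eq:g}
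g_t:=\frac1N\sum_i\E|G_{it}|+\frac\rho T,
\qquad \sum_tg_t\le C\rho .
\end{equation}
Splitting on the event \(M_a\ge m_a/2\) and using the same independence gives
\begin{equation}\label{eq:cohortG}
\E\langle|G_{\cdot t}|\rangle_a
\le\frac2{m_a}\sum_ip_{ia}\E|G_{it}|+Ce^{-cm}\le Cg_t .
\end{equation}

\begin{lemma}[Truncation]\label{lem:trunc}
Let \(X\) be a sum of independent centered variables, each bounded by \(C\),
with \(\Var X\le Cm\). For every random variable \(U\) with \(|U|\le C\),
\[
\E|UX|\le C'\sqrt{m\ell}\,(\E|U|+\rho/T),
\]
where \(C'\) depends only on \(C\).
\end{lemma}

\begin{proof}
Bernstein's inequality gives
\(\PP(|X|>y)\le2\exp\{-c\min(y^2/m,y)\}\). Take \(y=C_1\sqrt{m\ell}\). Because
\(\ell\le m\), this probability is at most \(2e^{-2\ell}\) for a sufficiently
large \(C_1\). By Cauchy--Schwarz,
\[
\E|UX|\le y\,\E|U|+C\{\E X^2\,\PP(|X|>y)\}^{1/2}
\le y\,\E|U|+C'\sqrt m\,e^{-\ell}.
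\]
Finally, \(e^{-\ell}=\rho/(6T)\).
\end{proof}

\subsection{The Spillover Gap}\label{app:spill}

Define \(\eta_{ia}:=D_{ia}-(p_{ia}/p_{i\infty})D_{i\infty}\). For every
function \(F\) of one date,
\begin{equation}\label{eq:eta}
\E[\eta_{ia}F(A_i)]=p_{ia}\{F(a)-F(\infty)\}.
\end{equation}
For \(j\ne i\), let \(\partial_{ja}G_{it}\) be the value of \(G_{it}\) at
\(A_j=a\) minus its value at \(A_j=\infty\). It is a function of
\(\bA_{-ij}\), and no anticipation makes it zero when \(a>t+h\).

\begin{lemma}[Pairwise effects]\label{lem:influence}
For \(t\le a\le t+h\),
\[
\sum_{j\ne i}p_{ja}\E|\partial_{ja}G_{it}|
\le C\sqrt{m\ell}\,(\E|G_{it}|+\rho/T).
\]
\end{lemma}

\begin{proof}
Adoption at \(a\ge t\) does not affect \(s_{i,t-1}\). Hence
\(\partial_{ja}G_{it}\) is a change in \(s_{i,t+h}\) alone. By
Assumption~\ref{ass:sign}, there is a nonrandom \(\sigma_j\in\{-1,1\}\) with
\(|\partial_{ja}G_{it}|=\sigma_j\partial_{ja}G_{it}\). By \eqref{eq:eta}, the
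left side of the claim equals
\[
\E\Big[G_{it}\sum_{j\ne i}\sigma_j\eta_{ja}\Big].
\]
The terms \(\sigma_j\eta_{ja}\) are independent, centered, and bounded by
\(\Gamma\). Their variances sum to at most \(Cm\). Apply
Lemma~\ref{lem:trunc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\emph{Step 1: decomposition.} Put
\[
\psi_{it}:=\sum_a\frac{\gamma_{a-t}}{m_a}\eta_{ia}
=\sum_a\frac{\gamma_{a-t}}{m_a}D_{ia}
-\frac{\beta_{it}}{p_{i\infty}}D_{i\infty},
\qquad F_i:=\sum_t\psi_{it}G_{it}.
\]
Since
\(\langle G_{\cdot t}\rangle_a=m_a^{-1}\sum_iD_{ia}G_{it}
+\langle G_{\cdot t}\rangle_a(1-M_a/m_a)\),
\begin{equation}\label{eq:three}
TZ^s=\sum_iF_i
+\sum_{i,t}\frac{\beta_{it}}{p_{i\infty}}D_{i\infty}G_{it}
+\sum_{t,a}\gamma_{a-t}\langle G_{\cdot t}\rangle_a\frac{m_a-M_a}{m_a}.
\end{equation}
By \eqref{eq:beta}, the second sum is at most \(CT(H/T)^q\) in absolute value.
For the third, apply Lemma~\ref{lem:trunc} with \(X=M_a-m_a\) and
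\(U=\langle G_{\cdot t}\rangle_a\). By \eqref{eq:cohortG} and \eqref{eq:g}, its
expected absolute value is at most \(C\sqrt{\ell/m}\sum_tg_t\le C\kappa\). It
remains to prove \(\E(\sum_iF_i)^2\le C\kappa\).

\medskip\noindent\emph{Step 2: diagonal terms.} If \(A_i\) is finite, then
\(\sum_t|\psi_{it}|\le C/m\). If \(A_i=\infty\), the same bound follows from
\eqref{eq:beta}. Thus \(|F_i|\le C/m\). Moreover, \(\E|\psi_{it}|\le C/N\), and
\(\psi_{it}\) is independent of \(G_{it}\). Therefore
\[
\sum_i\E F_i^2\le\frac C{mN}\sum_{i,t}\E|G_{it}|\le\frac{C\rho}m\le C\kappa .
\]

\medskip\noindent\emph{Step 3: off-diagonal terms.} Fix \(i\ne j\) and
condition on \(\bA_{-ij}\). Then \(\psi_{jt'}G_{it}\) depends only on \(A_j\),
and \(\psi_{it}G_{jt'}\) depends only on \(A_i\). By independence and
\eqref{eq:eta},
\[
\E F_iF_j=\sum_{t,t'}\E\big[J_{ij}^{tt'}J_{ji}^{t't}\big],
\qquad
J_{ij}^{tt'}:=\sum_a\gamma_{a-t'}\frac{p_{ja}}{m_a}\,\partial_{ja}G_{it}.
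\]
Every \(J\) is at most \(C/N\) in absolute value. Exchanging \((i,t)\) with
\((j,t')\) shows that it suffices, up to a factor of two, to bound the terms
with \(t\le t'\). For these terms, \(\gamma_{a-t'}\ne0\) requires either
\(a=t'\) or \(a>t'+h\ge t+h\). In the second case
\(\partial_{ja}G_{it}=0\). Consequently,
\[
|J_{ij}^{tt'}|\le\frac Cm\,p_{jt'}|\partial_{jt'}G_{it}|\,\one\{t'\le t+h\}.
\]
Lemma~\ref{lem:influence} and \eqref{eq:g} now give
\[
\sum_{i\ne j}|\E F_iF_j|
\le\frac C{Nm}\sum_{i,t}\sum_{a=t}^{t+h}\sum_{j\ne i}
p_{ja}\E|\partial_{ja}G_{it}|
\le C\sqrt{\frac\ell m}\sum_tg_t\le C\kappa .
\]
Dividing \eqref{eq:three} by \(T\) completes the proof.
\end{proof}

\subsection{The No-Policy Gap}\label{app:nopolicy}

\begin{lemma}[Linearization]\label{lem:linear}
Let \(\tilde z_{ia}:=z_{ia}-\bar z_a\),
\(\xi_i:=T^{-1}\sum_aD_{ia}\tilde z_{ia}/m_a\), and \(Z_0:=\sum_i\xi_i\). The
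variables \(\xi_i\) are independent and bounded by \(C/N\). Moreover,
\(\E Z_0=0\), \(V\le C/N\),
\[
0\le V-\Var Z_0\le\frac CN\Big(\frac HT\Big)^2,
\qquad
\E|Z^u-Z_0|\le C\left\{\Big(\frac HT\Big)^q+\frac1{\sqrt{Nm}}\right\}.
\]
\end{lemma}

\begin{proof}
Independence and the bounds on \(\xi_i\) and \(V\) are immediate. The identity
\(\sum_ip_{ia}\tilde z_{ia}=0\) gives \(\E Z_0=0\).

\medskip\noindent\emph{Variance.} We have \(\sum_i\E\xi_i^2=V\). Because
\(\sum_i\varphi_i(t/T)x_{it}=0\) and the \(\varphi_i\) are Lipschitz,
\(|\bar z_a|\le CH/T\). Hence
\[
|\E\xi_i|
=\frac1T\Big|\sum_t\beta_{it}x_{it}-\sum_a\frac{p_{ia}}{m_a}\bar z_a\Big|
\le\frac{CH}{NT},
\]
which proves the variance claim.

\medskip\noindent\emph{Remainder.} Let \(B_a:=\sum_iD_{ia}\tilde z_{ia}\) and
\(R_a:=B_a\{1/\max(M_a,1)-1/m_a\}\). Then
\[
Z^u-Z_0=\frac1T\sum_a\bar z_a
-\frac1T\sum_a\bar z_a\one\{M_a=0\}+\frac1T\sum_aR_a .
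\]
The first term equals \(T^{-1}\sum_{i,t}\beta_{it}x_{it}\), which is at most
\(C(H/T)^q\) in absolute value. The second has expected absolute value at most
\(Ce^{-cm}\).

Let \(M_a^i\) and \(B_a^i\) be the sums with unit \(i\) omitted. Using
\(\sum_ip_{ia}\tilde z_{ia}=0\),
\[
\E R_a=\sum_ip_{ia}\tilde z_{ia}\,
\E\Big[\frac1{1+M_a^i}-\frac1{1+M_a}\Big]
=\sum_ip_{ia}^2\tilde z_{ia}\,\E\frac1{(1+M_a^i)(2+M_a^i)} .
\]
Thus \(|\E R_a|\le CN/(T^2m^2)=C/N\).

The Efron--Stein inequality states that a function \(F\) of independent
variables satisfies \(\Var F\le\sum_i\E(F-F^{i})^2\) whenever \(F^{i}\) does
not depend on the \(i\)th variable (Boucheron, Lugosi, and Massart, 2013,
Theorem 3.1). Apply it to \(\sum_aR_a\), obtaining \(F^i\) by setting
\(A_i=\infty\). On \(\{A_i=a\}\), the difference is
\[
\tilde z_{ia}\Big(\frac1{1+M_a^i}-\frac1{m_a}\Big)
-\frac{B_a^i}{\max(M_a^i,1)\,(1+M_a^i)} .
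\]
It is always bounded by \(C\). When \(M_a^i\ge m_a/2\), it is at most
\(C(|1+M_a^i-m_a|+|B_a^i|)/m^2\) in absolute value. Both terms in the
parentheses have second moment at most \(Cm\), so the difference has second
moment at most \(C/m^3\). It follows that
\[
\Var\Big(\frac1T\sum_aR_a\Big)\le\frac{CN}{T^2m^3}=\frac C{Nm}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A cohort is empty with probability at most \(e^{-m_a}\le e^{-m/\Gamma^2}\). The
error bound follows from \eqref{eq:accounting},
Proposition~\ref{prop:gap}, and Lemma~\ref{lem:linear}. Finally,
\(\sqrt\kappa/T\ge N^{-1/4}T^{-3/4}\), which is at least \(T^{-q}\) when
\(T^{4q-3}\ge N\).
\end{proof}

\subsection{Proof of Uniform Coverage}\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Condition \eqref{eq:negligible} implies \(H/T\to0\). It also implies
\(\rho/T\to0\), because \(\sqrt N\kappa/T=\rho\sqrt{\ell/T}\). Every bound
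below is uniform over the stated class.

\medskip\noindent\emph{Step 1: normality.} By Proposition~\ref{prop:gap} and
Lemma~\ref{lem:linear}, \(\hat\theta-\theta=Z_0+o_p(N^{-1/2})\) and
\(\Var Z_0/V\to1\). The summands of \(Z_0\) are bounded by \(C/N\), and
\(V\ge v_0/N\). The Berry--Esseen theorem gives the normal limit.

\medskip\noindent\emph{Step 2: variance estimation.} Fix \(a\le T\) and let
\(b=a+h+1\). The contrast \(\hat z_{ia}\) uses periods up to \(a+h\). For
\(i\in S_b\), it therefore equals
\(z_{ia}+\sum_t\gamma_{a-t}G_{it}\) plus a number that does not depend on
\(i\). Let
\(v_a':=\langle z_{\cdot a}^2\rangle_b-\langle z_{\cdot a}\rangle_b^2\). By
boundedness and \eqref{eq:cohortG},
\[
\frac1T\sum_{a\le T}\E|\hat v_a-v_a'|
\le\frac CT\sum_{a,t}|\gamma_{a-t}|g_t\le\frac{C\rho}T\to0 .
\]
For bounded nonrandom \(y_i\), splitting on \(M_b\ge m_b/2\) gives
\[
\E\Big|\langle y\rangle_b-\sum_i\frac{p_{ib}}{m_b}y_i\Big|\le\frac C{\sqrt m}.
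\]
Also, \(\sum_i|p_{ib}/m_b-p_{ia}/m_a|\le C/T\). Applying these bounds to
\(z_{ia}\) and \(z_{ia}^2\) yields \(\E|v_a'-v_a|\le C(m^{-1/2}+T^{-1})\).

Chernoff's bound and \eqref{eq:regime} give \(\max_a|M_a/m_a-1|\to_p0\). Since
\(v_a=0\) for \(a>T+h+H\), the terms of \(V\) with \(a>T\) total at most
\(CH/(NT)\). Hence \(N(\hat V-V)\to_p0\), and so \(\hat V/V\to_p1\). Coverage
follows from Step 1.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

The proofs place priors on potential outcomes, independently of \(\bA\). An
error probability attained under a prior is attained by some potential outcomes
drawn from it.

Let \(Q(X;b):=\sup_y\PP(y\le X\le y+b)\). The Kolmogorov--Rogozin inequality
(Rogozin, 1961) states that, for independent \(X_1,\ldots,X_n\) and
\(b'\ge b>0\),
\[
Q\Big(\sum_jX_j;b'\Big)
\le C_0\frac{b'}b\Big\{\sum_j\big(1-Q(X_j;b)\big)\Big\}^{-1/2},
\]
where \(C_0\) is universal. Adding an independent variable never increases
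\(Q\). These two facts give a universal \(c_0>0\) such that
\begin{equation}\label{eq:KR}
\max_{j\le n}Q(X_j;b)\le\frac35
\quad\Longrightarrow\quad
Q\Big(\sum_jX_j;\,c_0b\sqrt n\Big)\le\frac35 .
\end{equation}
The first fact covers \(c_0\sqrt n\ge1\), and the second covers
\(c_0\sqrt n<1\).

Set
\[
k:=\Big\lceil\sqrt{m\ell/(16\Lambda)}\,\Big\rceil,\qquad
W:=2\lceil\Lambda m/k\rceil,\qquad
\delta:=\frac1{1001+h},\qquad n_*:=\lfloor\rho/\delta\rfloor .
\]
Then \(k=o(m)\), \(W\asymp\sqrt{m/\ell}\to\infty\), \(W=o(m)\),
\(\rho/W\asymp\kappa\), and \(n_*\ge1000\rho+h\). Given a sequence of integers
\(X_t\), call \(t\) a \emph{crossing} if \(X_t\ge k\). Call it \emph{critical}
if \(k<X_t\le k+W\) and at most \(n_*-h-1\) crossings precede it.

\begin{lemma}[Critical dates]\label{lem:critical}
Consider a sequence of at least \(T/(2h+4)\) independent variables \(X_t\).
Suppose each is a sum of between \(m/\Lambda\) and \(\Lambda m\) independent
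uniform signs. For large \(N\), there are at least \(c\rho\) critical dates
with probability at least \(0.95\).
\end{lemma}

\begin{proof}
Let \(X\) be a sum of \(M\in[m/\Lambda,\Lambda m]\) signs, with mass function
\(\pi\). For \(0\le y\le M\) of the parity of \(M\),
\[
\frac{\pi(y+2)}{\pi(y)}=\frac{M-y}{M+y+2}\le e^{-y/M}.
\]
Iterating \(W/2\) times gives \(\PP(X>k+W)\le e^{-1}\PP(X>k)\). Since
\(k=o(M)\), the same ratio gives \(\PP(X=k)\le2\PP(X>k)\). Thus
\begin{equation}\label{eq:overshoot}
\PP(k<X\le k+W\mid X\ge k)\ge(1-e^{-1})/3>1/5 .
\end{equation}
Stirling's formula gives \(\pi(y)\ge cM^{-1/2}e^{-y^2/M}\) for \(0\le y\le M/2\)
of the right parity. Summing over \(k\le y\le k+\sqrt M\), and using
\(k^2\le m\ell/(4\Lambda)\), gives
\[
\PP(X\ge k)\ge ce^{-2k^2/M}\ge ce^{-\ell/2}\ge c\sqrt{\rho/T}.
\]
By Chebyshev's inequality, there are at least \(c\sqrt{\rho T}\) crossings with
probability tending to one.

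Condition on such a set of crossings, and consider the first
\(n:=\min(n_*-h,\lfloor c\sqrt{\rho T}\rfloor)\) of them. We have \(n\ge1000\)
for large \(N\), and \(n\ge c\rho\) because \(\rho\le2T\). By
\eqref{eq:overshoot}, these crossings are critical independently, each with
probability above \(1/5\). Chebyshev's inequality for the binomial distribution
shows that at least \(n/10\) are critical with probability at least
\(1-16/n>0.98\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound separately for each term of the rate.

\medskip\noindent\emph{Step 1: sampling error.} Let \(s_{it}=0\) and
\(u_{i0}=0\), and draw the \(\Delta u_{it}\) as independent uniform signs. Set
\(Y_{it}(\ba)=u_{it}\one\{a_i>t\}\). These outcomes satisfy
Assumptions~\ref{ass:bounded}--\ref{ass:sign}. Condition on an assignment with
balanced cohort sizes and on all signs other than \(\Delta u_{i,A_i}\) for
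\(A_i\le T\). The data are then fixed. At least \(N/\Lambda\) independent signs
remain, and each enters \(\theta\) with a coefficient of absolute value at
least \(1/(\Lambda N)\). By \eqref{eq:KR}, every estimator errs by at least
\(c/\sqrt N\) with conditional probability at least \(2/5\).

\medskip\noindent\emph{Step 2: spillovers within a cohort.} Label each unit
positive or negative by an independent fair coin. For a set \(S\), let \(S^+\)
and \(S^-\) be its positive and negative members. Put
\[
d:=\Big\lfloor\frac m{1000\Lambda W}\Big\rfloor,\qquad
\nu(n):=\frac{W}{\max\{1,\binom{n+k}{d}\}} .
\]
Then \(d\to\infty\), \(d=o(m)\), and \(\nu\) is nonincreasing. To each date
\(t\le T\) and each set \(E\) of \(d\) positive units, attach an independent
unit-rate Poisson process on \([0,\infty)\). For \(i\notin S\), set
\(b_{it}(S)=1\) if both of the following hold, and set it to zero otherwise:
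\begin{enumerate}
\item[(a)] \(|S^+|-|S^-|\ge k\);
\item[(b)] for some \(E\) with \(i\in E\subseteq S\cup\{i\}\), the process
attached to \((t,E)\) has a point in \([0,\nu(|S^-|)]\).
\end{enumerate}
Let \(u_{it}=0\), and define
\[
s_{it}(\ba_{-i}):=\delta\min\Big\{n_*,\sum_{a\le\min(t,T)}
b_{ia}(\{j\ne i:a_j=a\})\Big\},
\qquad Y_{it}(\ba):=s_{it}(\ba_{-i})\one\{a_i>t\}.
\]
There is no anticipation, and spillovers vanish when nobody adopts. Each
spillover path is nondecreasing, has increments at most \(\delta\), and is at
most \(\rho\). Adding a positive unit to \(S\) cannot lower \(b_{it}(S)\), and
adding a negative unit cannot raise it. Hence
Assumptions~\ref{ass:bounded}--\ref{ass:sign} hold for every draw.

Given \(\bA\), the variables \(X_t:=|S_t^+|-|S_t^-|\) are independent sums of
signs. By balance and Lemma~\ref{lem:critical}, with probability at least
\(0.9\) the cohort sizes are balanced and there are at least \(c\rho\) critical
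dates. Condition on such an assignment and labeling. Condition also on all
Poisson processes except those with \(t\) critical and \(E\subseteq S_t^+\).
The excepted processes affect only members of \(S_t\), and only from date \(t\)
onward. Those units' observed outcomes are then zero, so the data are fixed.

At a critical date, condition (a) holds for \(S_t\setminus\{i\}\) for every
\(i\in S_t^+\). At most \(n_*-h-1\) crossings came earlier, so the cap \(n_*\)
does not bind through date \(t+h\). Let \(U_t\) be the size of the union of the
sets \(E\subseteq S_t^+\) that have a point in \([0,\nu(|S_t^-|)]\). Under the
conditioning,
\begin{equation}\label{eq:hidden}
\theta=\text{constant}-\frac\delta T\sum_{t\text{ critical}}\frac{U_t}{M_t},
\end{equation}
and the variables \(U_t\) are independent.

\medskip\noindent\emph{Step 3: dispersion of \(U_t\).} Fix a critical date and
write \(n_\pm=|S_t^\pm|\). Then \(n_+\ge m/(2\Lambda)\) and
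\(n_-+k<n_+\le n_-+k+W\). The total number \(P\) of relevant points is Poisson
with mean
\[
\mu=W\binom{n_+}{d}\Big/\binom{n_-+k}{d},
\qquad
W\le\mu\le W\Big(1+\frac W{n_+-W-d}\Big)^d\le2W .
\]
The points fall on independent uniform \(d\)-subsets \(E_1,E_2,\ldots\) of
\(S_t^+\), independently of \(P\). Thus \(U_t\) is distributed as \(U(P)\),
where \(U(n):=|E_1\cup\cdots\cup E_n|\).

Let \(P_\pm:=\lfloor\mu\pm0.1\sqrt\mu\rfloor\). Since \(\mu\to\infty\), the
events \(P\le P_-\) and \(P\ge P_+\) each have probability at least \(0.45\)
for large \(N\). For \(n\le P_+\), the expected fraction of \(E_n\) covered by
earlier sets is at most \(P_+d/n_+\le0.005\). By Markov's inequality, with
probability at least \(0.99\),
\[
U(P_+)-U(P_-)\ge\tfrac12(P_+-P_-)d>0.09\,d\sqrt W .
\]
The function \(U\) is nondecreasing. On this event, any interval of length
\(0.09\,d\sqrt W\) misses \(U(P)\) either for all \(P\le P_-\) or for all
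\(P\ge P_+\). Therefore
\[
Q\big(U_t;\,0.09\,d\sqrt W\big)\le1-0.99\times0.45<3/5 .
\]
We have \(d\sqrt W/M_t\ge c/\sqrt W\). Equations \eqref{eq:KR} and
\eqref{eq:hidden} show that every estimator errs by at least
\(c\sqrt{\rho/W}/T\ge c\sqrt\kappa/T\) with conditional probability at least
\(2/5\). The unconditional probability is at least \(0.36\). Together with
Step 1, this proves part (i).

\medskip\noindent\emph{Step 4: the common shift.} Consider the uniform lottery,
with \(\Lambda=8\). Let \(\mathcal T\) be the set of multiples of \(h+2\) in
\(\{1,\ldots,T\}\). For \(t\in\mathcal T\), now define
\(X_t(\ba):=M_t(\ba)-M_{t-h-1}(\ba)\), where \(M_a(\ba)\) is the size of cohort
\(a\) under \(\ba\). The pairs \(\{t-h-1,t\}\) are disjoint. Given the pooled
sets \(S_{t-h-1}\cup S_t\), the variables \(X_t(\bA)\) are independent sums of
signs. Their lengths lie in \([m/8,8m]\) with probability tending to one. By
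Lemma~\ref{lem:critical}, the event \(\mathcal C\) that there are at least
\(c\rho\) critical dates has probability at least \(0.9\).

Let \(\chi(y):=\min\{1,\max\{0,(y-k)/W\}\}\). For \(e\in\{0,1\}\), give every
unit the outcome
\[
Y^e_{it}(\ba):=\sum_{a\le t}\alpha_a
+e\,\delta\min\Big\{n_*,\sum_{a\in\mathcal T,\,a\le t}\chi(X_a(\ba))\Big\}.
\]
Spillover paths are again nondecreasing, with increments at most \(\delta\) and
total at most \(\rho\). Adoption at a date in \(\mathcal T\) weakly raises
outcomes, adoption at a paired earlier date weakly lowers them, and adoption at
any other date has no effect. Thus
Assumptions~\ref{ass:bounded}--\ref{ass:sign} hold.

For \(e=0\), we have \(\theta=0\). For \(e=1\), cohorts outside \(\mathcal T\)
have \(\tau_i=0\), because a paired earlier cohort is measured at \(t-1\),
before its effect arrives. Cohorts in \(\mathcal T\) have \(\tau_i\ge0\), and
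critical cohorts have \(\tau_i=\delta/W\). On \(\mathcal C\), therefore,
\(\theta\ge2y\) for a nonrandom \(y\ge c\rho/(WT)\ge c\kappa/T\).

Draw the \(\alpha_a\) independently from \(\mathrm N(0,\omega^2)\). Given
\(\bA\), the two models differ by a shift of at most one in each of \(\bar T\)
Gaussian increments. Their laws \(\PP_0\) and \(\PP_1\) for the data are thus
within \(\sqrt{\bar T}/\omega\) in total variation. Choose \(\omega\) to make
this at most \(0.1\). Then
\[
\PP_0(|\tilde\theta-\theta|\ge y)+\PP_1(|\tilde\theta-\theta|\ge y)
\ge\PP_0(\mathcal C,\ \tilde\theta\ge y)+\PP_1(\mathcal C,\ \tilde\theta<y)
\ge0.8 .
\]
One of the two error probabilities is at least \(0.4\). Together with part (i),
this proves part (ii).
\end{proof}

\begin{remark}[Failure of sign stability]\label{rem:parity}
For \(t\ge1\), set
\(Y^e_{it}(\ba)=\sum_{a\le t}\alpha_a+e\,\one\{M_1(\ba)\text{ is odd}\}\).
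Assumptions~\ref{ass:bounded} and \ref{ass:budget} hold with \(\rho=1\), but
Assumption~\ref{ass:sign} fails for \(e=1\). When the first cohort is nonempty,
\(|\theta|=e/T\). The Gaussian prior in Step 4 makes the two models arbitrarily
close in total variation. Under every balanced sequence, every estimator
therefore errs by at least \(1/(2T)\) with probability at least \(1/4\) for
some such outcomes. Without sign stability, root-\(N\) estimation requires
\(T\) to be at least of order \(\sqrt N\).
\end{remark}

\end{document}
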